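\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ansatz}{Ansatz}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\hH{\widehat{H}^{(n)}_{k{\rm LNN}}}
\def\tq{\tilde{q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Universal Bias by a Change of Measure:\\
A Short Proof for the $k$-LNN Entropy Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-LNN entropy estimator of Gao, Oh and Viswanath fits a Gaussian near each
sample, with the $k$-th nearest neighbor distance as bandwidth. Their main theorem
says that, granted an exchange of limits, the asymptotic bias is a universal constant
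and the variance is $O((\log n)^2/n)$. We give a short proof. The joint density of the
nearest neighbors is explicit, and its ratio to the corresponding Poisson density
tends to one uniformly outside a rare event. The bias then follows by dominated
convergence. The original proof also treats an unbounded function as bounded; we
replace that step by a monotonicity argument. The exchange of limits remains a
hypothesis, and we show that the theorem is false without it.
\end{abstract}

\section{Introduction}

A density estimate built from a fixed number $k$ of nearest neighbors (NN) is not
consistent, yet the average of its logarithm can give a consistent estimate of
entropy. Kozachenko and Leonenko \cite{KL87} found the reason: the resulting bias does
not depend on the distribution. Gao, Oh and Viswanath \cite{GOV16} extended this
principle to the degree-two local likelihood estimate of \cite{HJ96,Loa96}. Their main
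result, \cite[Theorem 1]{GOV16}, identifies the bias of this \emph{$k$-LNN estimator}
and bounds its variance.

The only proof we know is the one in \cite{GOV16}, which is reused for other
functionals in \cite{GOV17}. It first separates the directions of the neighbors from
their distances. It treats the directions by comparing spherical integrals, and the
distances by a second-order expansion and a theorem of Reiss on order statistics
\cite[Corollary 5.5.5]{Rei89}. It then controls the distant neighbors through Erlang
and negative binomial estimates. None of these steps is needed.

The theorem of \cite{GOV16} is conditional. It assumes an ansatz allowing a limit to
be exchanged with an expectation, and the variance bound uses the same exchange for
second moments. We keep these two hypotheses. The proof in \cite{GOV16} also asserts
that a certain function $h$ is bounded. It is not, since it involves logarithms and an
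inverse covariance matrix, and we do not use this assertion.

\medskip
\noindent{\bf Main Results}:
\begin{enumerate}
\item {\bf Bias} and variance: We prove the theorem from one likelihood ratio
computation (Lemma~\ref{lem:ratio}), the law of large numbers and the Efron--Stein
inequality. Differentiability almost everywhere replaces two continuous derivatives.

\item {\bf Integrability}: We show that a finite moment at a single sample size gives
all the domination required (Lemma~\ref{lem:int}). The theorem therefore applies to
the estimator as defined, with no truncation.

\item {\bf Scope} of the ansatz: Neither exchange of limits can be deleted from the
hypotheses, even for twice continuously differentiable densities of compact support.
We also give a density for which both hold (Proposition~\ref{pro:scope}).
\end{enumerate}

Sections~\ref{sec:main} and \ref{sec:scope} state the results,
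Section~\ref{sec:disc} relates them to earlier work, and the remaining sections contain
the proofs.

\section{$k$-LNN Entropy Estimator}
\label{sec:main}

Let $X,X_1,\dots,X_n$ be i.i.d.\ with a density $f$ on $\reals^d$ that is
differentiable almost everywhere. Call $x$ \emph{regular} if $f$ is differentiable and
positive at $x$, so that $X$ is almost surely regular. Fix $k\ge1$, put
$m=\lceil\log n\rceil$, and take $n$ so large that $m\ge k+d+1$. Let $V_d$ be the
volume of the unit ball and $F_x(r)=\Pr(\|X-x\|\le r)$. Positive constants $c,C$ may
change from line to line.

For vectors $z=(z_1,z_2,\dots)$ of increasing norm and $\ell\ge k$, set
$u_j=z_j/\|z_k\|$ and collect the local moments in one matrix:
\begin{equation}\label{eq:M}
M_\ell(z)=\sum_{j=1}^{\ell}e^{-\|u_j\|^2/2}
\begin{pmatrix}1\\u_j\end{pmatrix}\begin{pmatrix}1\\u_j\end{pmatrix}^{T}
=\begin{pmatrix}S_0&S_1^T\\S_1&S_2\end{pmatrix}.
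\end{equation}
With $\Sigma=(S_0S_2-S_1S_1^T)/S_0^2$ and $Q=S_1^T\Sigma^{-1}S_1/S_0^2$, define
\[
g(M)=\tfrac d2\log2\pi-\log V_d-\log S_0+\tfrac12\log\det\Sigma+\tfrac12Q ,
\]
a continuous function on positive definite matrices. Let $Z_{j,i}$ be the vector from
$X_i$ to its $j$-th nearest neighbor, and $\rho_{j,i}=\|Z_{j,i}\|$. The estimator
\cite[Eq.~(9)]{GOV16} is
\begin{equation}\label{eq:est}
\hH=\frac1n\sum_{i=1}^nH_i-B_{k,d},\qquad
H_i=\log(nV_d\,\rho_{k,i}^d)+g\big(M_m(Z_{1,i},\dots,Z_{m,i})\big).
\end{equation}
For $i=1$ we write simply $Z_j$, $\rho_j$ and $Z=(Z_1,\dots,Z_m)$.

To define $B_{k,d}$, let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of i.i.d.\
standard exponential variables. Independently, let $\xi_1,\xi_2,\dots$ be i.i.d.\
uniform on the unit sphere. The points $Y_j=\xi_j\Gamma_j^{1/d}$ form a homogeneous
Poisson process. Put
\begin{equation}\label{eq:B}
h_\ell=\log\Gamma_k+g(M_\ell(Y)),\qquad B_{k,d}=\E[h_\infty].
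\end{equation}
Since $\Gamma_j/j\to1$ almost surely, the series $M_\infty(Y)$ converges to a positive
definite matrix, and $h_\ell\to h_\infty$ almost surely. The constant \eqref{eq:B} is
that of \cite[Eq.~(13)]{GOV16}, with the limiting sums as defined in Section~10 there.

\begin{ansatz}[of order $p\in\{1,2\}$]\label{ansatz}
The expectation $\E[H_1^p]$ is finite for all large $n$, and
\[
\lim_{n\to\infty}\E[H_1^p]=\E\Big[\lim_{n\to\infty}\E[H_1^p\mid X_1]\Big].
\]
\end{ansatz}

Order 1 is Ansatz~1 of \cite{GOV16}, with the existence of the expectations made
explicit. Order 2 is used without comment when $\E[H_1^2]$ is computed in
\cite[Section 10]{GOV16}.

\begin{thm}\label{thm:main}
Suppose that $H(X)=-\E[\log f(X)]$ is finite and Ansatz~\ref{ansatz} holds with $p=1$.
Then the constant $B_{k,d}$, which depends only on $k$ and $d$, is finite, and
\[
\lim_{n\to\infty}\E[\hH]=H(X).
\]
If also $\E[(\log f(X))^2]<\infty$ and Ansatz~\ref{ansatz} holds with $p=2$, then
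$\Var[\hH]=O((\log n)^2/n)$.
\end{thm}

\noindent{\bf Key step}: The proof, in Section~\ref{sec:proofmain}, compares the
neighbors with the Poisson points directly, distances and directions together.

\begin{lemma}\label{lem:ratio}
Fix a regular $x$ and $A>1$, and let $\varepsilon=(nV_df(x))^{-1/d}$. Let $q_n$ be the
density of $Z$ given $X_1=x$, and $\tq_n$ the density of
$Y^{(n)}=\varepsilon(Y_1,\dots,Y_m)$. Then $q_n/\tq_n\to1$ uniformly on
\[
G_n=\{z:\ \|z_1\|<\dots<\|z_m\|,\ F_x(\|z_m\|)\le Am/n\}.
\]
Moreover, almost surely $Y^{(n)}\in G_n$ for all large $n$.
\end{lemma}

In particular, the total variation distance between the two laws tends to zero, which
recovers \cite[Lemma 3.1]{GOV16}.

\section{Scope of the ansatz}
\label{sec:scope}

In \cite{GOV16} the theorem is displayed for all $k\ge3$ and all twice continuously
differentiable $f$, and the ansatz is added in the text that follows. The displayed
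statement on its own is false.

\begin{propo}\label{pro:scope}
Let $p\in\{1,2\}$.
\begin{itemize}
\item[(a)] If $k<d+2p$, then $\E[(H_1^+)^p]=\infty$.
\item[(b)] If $\E\|X\|^{2p}=\infty$, then $\E[(H_1^+)^p]=\infty$.
\item[(c)] If $k>d+2p$, then Ansatz~\ref{ansatz} of order $p$ holds for the twice
continuously differentiable density $f_0(x)\propto(1-\|x\|^2)_+^3$.
\end{itemize}
\end{propo}

In each of the following three cases the negative parts $H_i^-$ are square integrable,
by Step~1 of Section~\ref{sec:proofint}, so an infinite moment of $H_1^+$ passes to
$\sum_iH_i$.
\begin{itemize}
\item For $f_0$ with $k=d+1$, for instance $d=2$ and $k=3$, the sum has mean $+\infty$.
No constant can correct this.
\item The same holds for the Cauchy density on $\reals$ and every $k\ge2$.
\item For $f_0$ with $k=d+3$, the ansatz of order 1 holds and
$\E[(\log f_0(X))^2]<\infty$, but the variance is infinite. So the ansatz of order 2
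cannot be omitted either.
\end{itemize}
We do not characterize the densities that satisfy the ansatz. Theorem~\ref{thm:main}
applies whenever it holds.

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with the original proof}
Section~\ref{sec:proofratio} replaces all of \cite[Section 9]{GOV16}, including the
theorem of Reiss. The sentence after \eqref{eq:B} replaces the tail lemma of
\cite[Section 10]{GOV16}.

Sections~\ref{sec:proofint} and \ref{sec:proofscope} have no counterpart in
\cite{GOV16}. They are needed only because the quantity $H_i+\log f(X_i)$, called $h$
there, is unbounded. In \cite{GOV17} boundedness of the analogous function is assumed,
and truncation is suggested to enforce it. If $h$ and the $h_\ell$ are truncated at a
fixed level, then Lemma~\ref{lem:int} reduces to the binomial bound \eqref{eq:binom},
and the ansatz follows by dominated convergence. For that version and every $k$, the
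whole proof is Sections~\ref{sec:proofratio} and \ref{sec:proofmain}, with
Section~\ref{sec:proofint} cut down to that one bound.

\subsection{Origin of the tools}
The decomposition \eqref{eq:est} and the formula for the bias are due to \cite{GOV16}.
Local Poisson approximation is standard in geometric probability \cite{PY03}, and
comparing joint densities is a classical method for extreme order statistics
\cite[Chapter 5]{Rei89}. For the variance we follow \cite{GOV16} and
\cite[Section 7.3]{BD15} in combining the Efron--Stein inequality with Stone's cone
argument \cite{Sto77}. We also account for the dependence between the summands and the
set of those affected by resampling, which \cite{GOV16} treats as deterministic.

Penrose and Yukich \cite{PY09} exposed a similar gap between convergence in law and
convergence of means for NN estimators of R\'enyi entropy. For the
Kozachenko--Leonenko estimator, Devroye and Gy\"orfi \cite{DG21} found the exact tail
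condition for $L^1$ consistency. Proposition~\ref{pro:scope}(b) borrows their device of
sending one sample far from all the others.

\section{Proof of Lemma~\ref{lem:ratio}}
\label{sec:proofratio}

On $\|z_1\|<\dots<\|z_m\|=r$ the two densities are
\begin{equation}\label{eq:dens}
q_n(z)=(1-F_x(r))^{n-1-m}\prod_{j=1}^m(n-j)f(x+z_j),\qquad
\tq_n(z)=e^{-nV_df(x)r^d}\,(nf(x))^m .
\end{equation}
For the first, choose the labels of the $m$ neighbors and require the other samples to
miss the ball. For the second, use polar coordinates and the density $e^{-t_m}$ of
$(\Gamma_1,\dots,\Gamma_m)$ on $0<t_1<\dots<t_m$.

Regularity gives $f(x+z_j)=f(x)(1+O(r))$ and $V_df(x)r^d=F_x(r)(1+O(r))$ as $r\to0$.
On $G_n$ we have $nF_x(r)\le Am$, and hence $r=O((m/n)^{1/d})$. Therefore, uniformly on
$G_n$,
\begin{align*}
\log\frac{q_n(z)}{\tq_n(z)}
&=\sum_{j=1}^m\log\frac{(n-j)f(x+z_j)}{nf(x)}+(n-1-m)\log(1-F_x(r))+nV_df(x)r^d\\
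&=-nF_x(r)+nF_x(r)+O(m^2/n+mr)\;\longrightarrow\;0 .
\end{align*}
Finally, $nF_x(\varepsilon\|Y_m\|)\sim\Gamma_m\sim m$ almost surely, and $A>1$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

Let $P=F_{X_1}(\rho_m)$ be the probability mass of the $m$-NN ball of $X_1$. The
following lemma takes the place of boundedness of $h$.

\begin{lemma}\label{lem:int}
Let $p\in\{1,2\}$. Suppose that $\log f(X)\in L^p$, and that $H_1\in L^p$ for some $n$.
Then there are constants $\ell$ and $A>1$ such that
\[
\text{\rm(i)}\ \ \sup_{j\ge\ell}|h_j|\in L^p,\qquad\qquad
\text{\rm(ii)}\ \ \E\big[|H_1|^p\,\ind\{P>Am/n\}\big]=O(n^{-2}).
\]
\end{lemma}

\noindent{\bf Bias.} Fix a regular $x$. Evaluating the formula \eqref{eq:est} for $H_1$
at $Z=Y^{(n)}$ gives exactly $h_m-\log f(x)$, because $M_m$ is scale invariant. A
change of measure therefore gives
\[
\E\big[H_1^p\,\ind\{P\le Am/n\}\mid X_1=x\big]
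=\E\Big[(h_m-\log f(x))^p\;\frac{q_n}{\tq_n}(Y^{(n)})\;\ind\{Y^{(n)}\in G_n\}\Big].
\]
By Lemma~\ref{lem:ratio}, the product of the last two factors is bounded and tends to
one almost surely. By (i) and dominated convergence, the right side tends to
$\E[(h_\infty-\log f(x))^p]$. The bound (ii) is summable in $n$, so
$\E[|H_1|^p\ind\{P>Am/n\}\mid X_1]\to0$ almost surely. Hence, for almost every regular
$x$,
\begin{equation}\label{eq:pointwise}
\lim_{n\to\infty}\E[H_1^p\mid X_1=x]=\E\big[(h_\infty-\log f(x))^p\big].
\end{equation}
Take $p=1$. Then $B_{k,d}$ is finite by (i), and the ansatz gives
$\E[\hH]=\E[H_1]-B_{k,d}\to H(X)$.

\medskip
\noindent{\bf Variance.} For $p=2$, \eqref{eq:pointwise} and the ansatz give
$\E[H_1^2]=O(1)$.

Let $\mathcal B_i$ be the closed ball of radius $\rho_{m,i}$ about $X_i$. Any point $y$
lies in at most $\gamma_dm+1$ of these balls, where $\gamma_d$ depends only on $d$.
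Indeed, cover $\reals^d\setminus\{y\}$ by $\gamma_d$ cones with apex $y$ and angular
diameter less than $\pi/3$. Among any $m+1$ samples in one cone, the one farthest from
$y$ is strictly closer to the other $m$ than to $y$, so its ball misses $y$.

Replace $X_n$ by an independent copy $X_n'$, call the new summands $H_i'$, and let
$J=\{i:H_i\ne H_i'\}$. If $i\in J$, then $\mathcal B_i$ contains $X_n$ or $X_n'$. Thus
$|J|\le Cm$. For a symmetric square-integrable function $\Phi$ of the sample, the
Efron--Stein inequality \cite{ES81,Ste86} states that
$\Var\Phi\le\frac n2\E[(\Phi-\Phi')^2]$. By Cauchy--Schwarz and the symmetry between
$X_n$ and $X_n'$,
\[
\Var[\hH]\le\frac1{2n}\E\Big[\Big(\sum_{i\in J}(H_i-H_i')\Big)^2\Big]
\le\frac{Cm}{n}\,\E\sum_{i\in J}H_i^2
\le\frac{Cm}{n}\,\E\sum_{i=1}^nH_i^2
\big(\ind\{X_n\in\mathcal B_i\}+\ind\{X_n'\in\mathcal B_i\}\big).
\]
Each ball contains $m+1$ samples, so by exchangeability the first indicator contributes
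$(m+1)\E[H_1^2]$ to the last expectation. The second contributes $n\E[H_1^2P]$, which
is at most $Am\,\E[H_1^2]+O(1/n)$ by (ii). Hence $\Var[\hH]=O(m^2/n)$. \qed

\subsection{Proof of Lemma~\ref{lem:int}}
\label{sec:proofint}

Parts (a) and (b) of Proposition~\ref{pro:scope}, whose proofs do not use this lemma,
show that $k>d$ and $\E\|X\|^{2p}<\infty$. Index the first row and column of $M$ by
$0$. Schur complements give $\det M=S_0^{d+1}\det\Sigma$ and $1+Q=S_0(M^{-1})_{00}$, so
\begin{equation}\label{eq:schur}
g(M)=\text{const}-\tfrac{d+3}2\log S_0+\tfrac12\log\det M+\tfrac12S_0(M^{-1})_{00}.
\end{equation}
For $M=M_j$ we also have $e^{-1/2}\le S_0\le\tr M_j\le2j$.

\medskip
\noindent{\bf Step 1: the logarithmic terms.} This step uses only that $k>d$ and that
$\log f(X)$ and $\log(1+\|X\|)$ are in $L^p$. For a proper affine subspace $L$ and
$t>0$, bounding the volume of a slab within a ball gives
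\[
\Pr\big(\dist(X,L)<e^{-t}\big)\le\Pr\big(f(X)>e^{t/4}\big)
+\Pr\big(\|X\|>e^{t/(4d)}\big)+Ce^{-t/2}.
\]
The right side does not depend on $L$ and is integrable against $t^{p-1}dt$. So the
distance from one sample to the affine hull of between $1$ and $d$ others, which is at
most $2\max_i\|X_i\|$, has its logarithm in $L^p$. For fixed $n$ there are finitely
many such distances. One of them is $\rho_k$, and
$\Delta=|\det(Z_2-Z_1,\dots,Z_{d+1}-Z_1)|$ is a product of $d$ of them. Keeping the
first $d+1$ terms of \eqref{eq:M} for the lower bound, we get
\[
e^{-(d+1)/2}\Delta^2\rho_k^{-2d}\le\det M_m(Z)\le(2m)^{d+1}.
\]
Thus $\log\rho_k$ and $\log\det M_m(Z)$ are in $L^p$. By \eqref{eq:schur}, $H_1$ is the
sum of an $L^p$ variable and the nonnegative term $\frac12S_0(M_m^{-1})_{00}$.

\medskip
\noindent{\bf Step 2: monotonicity.} For $\ell\ge k$ define
$D(z)=1+|\log\det M_\ell(z)|+(M_\ell(z)^{-1})_{00}$, a scale invariant function of
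$z_1,\dots,z_\ell$. If $j\ge\ell$, then $M_j-M_\ell$ is positive semidefinite. Hence
$(M_j^{-1})_{00}\le(M_\ell^{-1})_{00}$ and $\det M_\ell\le\det M_j\le(\tr M_j)^{d+1}$,
and \eqref{eq:schur} gives
\begin{equation}\label{eq:envelope}
|g(M_j(z))|\le C\,D(z)\,\tr M_j(z)\qquad(j\ge\ell).
\end{equation}
Now fix a sample size $N$ at which $H_1\in L^p$, and take $\ell=\lceil\log N\rceil$. By
Step~1, the variable $W=D(Z)+|\log\rho_k|$ is in $L^p$ at sample size $N$.

\medskip
\noindent{\bf Step 3: proof of (i).} Choose a regular $x$ with
$\E[D(Z)^p\mid X_1=x]<\infty$ at sample size $N$. By \eqref{eq:dens}, $q_N$ is bounded
away from zero on ordered configurations in a small ball about the origin. So $D$ is in
$L^p$ for $\ell$ independent uniform points of that ball, sorted by norm. Given
$(\Gamma_j)_{j>\ell}$, the points $Y_1,\dots,Y_\ell$ have this law up to scale. Hence
$D(Y)$ is in $L^p$ and is independent of $(\Gamma_j)_{j>\ell}$. Since
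$(1+u^2)e^{-u^2/2}\le Cu^{-2d}$,
\[
\tr M_\infty(Y)\le2\ell+CT_{\ell+1},\qquad\text{where }
T_i=\sum_{j\ge i}(\Gamma_i/\Gamma_j)^2 .
\]
For $j>i$ the ratio $\Gamma_i/\Gamma_j$ is ${\rm Beta}(i,j-i)$, so its $L^\beta$ norm
is $O(1/j)$ for each finite $\beta$. By Minkowski's inequality, $T_i$ has all moments.
Now \eqref{eq:envelope}, independence and $\log\Gamma_k\in L^p$ give (i).

\medskip
\noindent{\bf Step 4: proof of (ii).} Let $A=4N+16$, and let $n\ge2N$ be so large that
$Am\le n$. By \eqref{eq:envelope}, $|H_1|\le CnW$. For $I\subset\{2,\dots,n\}$ of size
$N-1$, let $W_I$ be $W$ computed from the subsample indexed by $\{1\}\cup I$. Then
$W=W_I$ when $I$ indexes the $N-1$ nearest neighbors, so $W^p\le\sum_IW_I^p$. Also
$\E[W_I^p]$ is a finite constant by Step~2.

Given that subsample, the $n-N$ variables $F_{X_1}(\|X_j-X_1\|)$ with
$j\notin\{1\}\cup I$ are i.i.d.\ uniform on $[0,1]$. If $P>Am/n$, the number $R$ of
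them in $[0,Am/n]$ is less than $m$. This has conditional probability at most
\begin{equation}\label{eq:binom}
2^m\,\E[2^{-R}]=2^m\Big(1-\frac{Am}{2n}\Big)^{n-N}\le e^{m-Am/4}\le n^{1-A/4}.
\end{equation}
Summing over the at most $n^{N-1}$ sets $I$ bounds the left side of (ii) by
$Cn^{p+N-A/4}\le Cn^{-2}$. \qed

\section{Proof of Proposition~\ref{pro:scope}}
\label{sec:proofscope}

Let $\mu=\rho_kS_1/S_0$ and $\Lambda=\rho_k^2\Sigma$. These are the mean and covariance
of $Z_1,\dots,Z_m$ under weights proportional to $e^{-\|Z_j\|^2/(2\rho_k^2)}$, and
\begin{equation}\label{eq:gauss}
H_1=\log(n/S_0)+\tfrac12\log\det(2\pi\Lambda)+\tfrac12\mu^T\Lambda^{-1}\mu .
\end{equation}
In (a) and (b), $n$ is fixed and constants may depend on it.

\medskip
\noindent{\bf Part (a).} Condition on a regular $X_1=x$, and choose $\delta$ so that
$q_n\ge c$ on ordered configurations with $\|z_m\|\le\delta$. For small $t>0$ put
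$s=\delta/|\log t|$, and consider the following configurations.
\begin{itemize}
\item For each $j\le\min(k,d)$, one point lies within $\eta s$ of $se_j/2$, where $e_j$
is the $j$-th basis vector and $\eta=\eta(d)$ is small. These points lie on a
hyperplane $L$ at distance at least $cs$ from the origin.
\item A further $(k-d)^+$ points have norm at most $s$ and lie within $ts$ of $L$.
\item The other $m-k\ge d+1$ points range over a fixed compact set, of positive
measure, of configurations in the shell $\delta/2\le\|z\|\le\delta$ that affinely span
$\reals^d$.
\end{itemize}
This event has probability at least $cs^{dk}t^{(k-d)^+}$. On it $s/4\le\rho_k\le s$, so
the outer points have weights between $e^{-8(\log t)^2}$ and $e^{-(\log t)^2/8}$. The
lower bound gives $\log\det\Lambda\ge-C(\log t)^2$. For a unit normal $v$ of $L$, the
upper bound gives $|v^T\mu|\ge cs$ and $v^T\Lambda v\le2t^2s^2$. By Cauchy--Schwarz,
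\[
\mu^T\Lambda^{-1}\mu\ge\frac{(v^T\mu)^2}{v^T\Lambda v}\ge ct^{-2}.
\]
So \eqref{eq:gauss} yields
$\E[(H_1^+)^p\mid X_1=x]\ge c\,t^{(k-d)^+-2p}|\log t|^{-dk}$, which tends to infinity
as $t\to0$.

\medskip
\noindent{\bf Part (b).} By (a) we may assume $k>d$. Fix $X_2,\dots,X_n$ in general
position. Wherever $X_1$ lies, its $d+1$ nearest neighbors have normalized weights at
least $e^{-1/2}/m$. So the eigenvalues of $\Lambda$ stay in a compact subset of
$(0,\infty)$, while $X_1+\mu$ stays in the convex hull of the fixed points. By
\eqref{eq:gauss}, $H_1\ge c\|X_1\|^2-C$, with $c,C$ depending on those points.
Integrating over $X_1$ first proves the claim.

\medskip
\noindent{\bf Part (c).} It suffices to bound $H_1$ in $L^\beta$, uniformly in $n$, for
some $\beta>p$. The variables $\E[H_1^p\mid X_1]$ are then uniformly integrable. They
converge almost surely by \eqref{eq:pointwise}, which used only the hypotheses of
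Lemma~\ref{lem:int}, and the exchange of limits follows.

Write $x=X_1$ and $\sigma=1-\|x\|$, and let $0<r\le2$. On the ball of radius $r$ about
$x$ we have $f_0\le C(\sigma+r)^3$. On its sub-ball of radius $r/8$ about $(1-r/4)x$ we
have $f_0\ge c(\sigma+r)^3$. So $F_x(r)$ is within constant factors of
$r^d(\sigma+r)^3$. In particular $F_x(\rho_j)/F_x(\rho_k)\le C(\rho_j/\rho_k)^{d+3}$
for $j\ge k$, and
\[
|\log(n\rho_k^d)|\le|\log(nF_x(\rho_k))|+3|\log\sigma|+C,\qquad
\tr M_m(Z)\le2k+C\sum_{j=k}^m\frac{F_x(\rho_k)^2}{F_x(\rho_j)^2}.
\]
The $F_x(\rho_j)$ are uniform order statistics, jointly distributed as the
$\Gamma_j/\Gamma_n$. Since $T_k$ and $\log\sigma$ have all moments, both right sides
have moments of every order bounded uniformly in $n$.

Let $\lambda$ be the least eigenvalue of $M_k(Z)$. By \eqref{eq:envelope} with
$\ell=k$, we have $|g(M_m(Z))|\le C\lambda^{-1}\tr M_m(Z)$. If $\lambda<t^2$ with
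$t<1/6$, some unit vector $(a,b)\in\reals\times\reals^d$ satisfies
$|a+b^TZ_j/\rho_k|\le2t$ for all $j\le k$. This forces $\|b\|\ge1/2$, so
$Z_1,\dots,Z_k$ lie within $4t\rho_{k+1}$ of a hyperplane.

Given $X_1$ and $\rho_{k+1}$, these points are, up to order, i.i.d.\ in the ball of
radius $\rho_{k+1}$ with density at most $C\rho_{k+1}^{-d}$. Discretizing the normal
and the offset of the hyperplane places all of them in one of $O(t^{-d})$ fixed slabs
of width $O(t\rho_{k+1})$. Hence $\Pr(\lambda<t^2)\le Ct^{k-d}$, and $\lambda^{-1}$ is
bounded in $L^\beta$ for every $\beta<(k-d)/2$. Since $(k-d)/2>p$, H\"older's
inequality completes the proof. \qed

\end{document}
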